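# Optimal Ensembles for Fréchet Sufficient Dimension Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Responses that take values in a metric space can be brought within reach of classical dimension reduction by passing them through an ensemble of real-valued functions. The main theorem of Zhang, Xue and Li (2021) asserts that a bounded cc-universal kernel generates an ensemble that misses no direction of the central subspace. We show that this assertion needs a correction on noncompact spaces, and we replace it with a quantitative theorem. Using only the ranks of distances, we construct a tuning-free ensemble that characterizes the central subspace on every separable metric space, and we bound from below the fraction of the signal that it retains. On spaces of finite Nagata dimension, the bound is the best possible among all bounded ensembles for each response distribution, up to a logarithmic factor and a constant change of resolution. On arbitrary separable spaces it is the best possible, in the same sense, for the least favorable distribution. A logarithmic loss is shown to be unavoidable. We also prove Fisher consistency and a finite-sample error bound.

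## 1 Introduction

In many regression problems the response is a distribution, a covariance matrix, a shape or a tree, and all that can be computed is the distance between two responses. Fréchet regression (Petersen and Müller, 2019) relates such a response $Y$ to a predictor $X\in\mathbb R^p$. Its nonparametric versions deteriorate as $p$ grows, so it is natural to reduce the predictor first.

Sufficient dimension reduction (SDR; Li, 1991) looks for the smallest subspace $\mathcal S$ such that $Y\perp\!\!\!\perp X\mid \Pi_{\mathcal S}X$, where $\Pi_{\mathcal S}$ is the orthogonal projection. This is the central subspace $\mathcal S_{Y|X}$. For a real-valued $f$, the smallest subspace that preserves $E[f(Y)|X]$ is the central mean subspace $\mathcal S_{E[f(Y)|X]}$ (Cook and Li, 2002). Building on Yin and Li (2011), Zhang, Xue and Li (2021; hereafter ZXL) call a family $\mathfrak F$ a *CMS-ensemble* if
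$$
\operatorname{span}\{\mathcal S_{E[f(Y)|X]}:f\in\mathfrak F\}=\mathcal S_{Y|X},
$$
and a *CS-ensemble* if this holds with $\mathcal S_{f(Y)|X}$ on the left. Their Theorem 1 states that the sections $\kappa(\cdot,a)$ of a bounded cc-universal kernel form a CMS-ensemble whenever the law of $Y$ is regular. Their general construction of such kernels uses a Hilbert space embedding. Ying and Yu (2022) proposed a related method that uses the distances directly.

Later work has widened the class of spaces that can be treated. Ziegel, Ginsbourger and Dümbgen (2024) proved that Gaussian and Laplacian kernels separate finite signed measures on a separable Hilbert space. Together with Urysohn's embedding theorem, this already gives some CMS-ensemble on every separable metric space. Wang et al. (2024) and van Delft (2026) avoid embeddings by working on spaces where balls determine measures. Tan, Li and Xue (2026) treat independence and conditional independence on general metric spaces through a distance profile embedding.

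A characterization of this kind says that no direction is lost entirely. It does not say how much of a direction survives, and yet the estimation of eigenvectors depends on that amount. Even for a response in $[0,1]$, the Gaussian ensemble can shrink the signal by an exponentially small factor. We know of no earlier result that determines how much an ensemble can retain on a general metric space. This paper does so, with one ensemble built from reverse nearest-neighbor sets.

- It is a CMS-ensemble on every separable metric space, without positive definiteness, an embedding, or a condition on the law of $Y$ (Theorem 1). No family of radial functions has this property.
- Its retention has an explicit lower bound. Up to a logarithmic factor and a constant change of resolution, no bounded ensemble does better. This holds for each distribution on spaces of finite Nagata dimension, and in the worst case on all spaces (Theorem 2, the main result).

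Several ingredients are borrowed. Reverse nearest-neighbor sets were introduced for databases by Korn and Muthukrishnan (2000). That nearest neighbors converge in any separable metric space is due to Cover and Hart (1967). Nearest-anchor constructions also underlie the isolation kernel (Qin et al., 2019) and the classifier of Györfi and Weiss (2021). The radius $r_u$ below appears in Chazal, Cohen-Steiner and Mérigot (2011). Our impossibility proofs use bumps with random signs, as in nonparametric testing (Ingster and Suslina, 2003).

Section 2 constructs the ensemble and states the main results. Section 3 specializes them to common response spaces. Section 4 gives the estimator and its Fisher consistency, and Section 5 its convergence rate. Section 6 discusses limitations. All proofs are in the Supplementary Material at the end.

## 2 Characterization of the Fréchet Central Subspace

Throughout, $(\Omega,d)$ is a separable metric space, $P$ is the law of $Y$, and $B(y,r)$ is an open ball. As in ZXL, the central and central mean subspaces are assumed to exist.

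### 2.1 Ensembles and an exact condition

The following model turns functions on $\Omega$ into regressions. Let $h$ be bounded, with $\int h\,dP=0<\int h^2dP$, and let
$$
X\sim N(0,I_p),\qquad \Pr(Y\in dy\mid X)=\Big\{1+\operatorname{sign}(X_1)\frac{h(y)}{\sup|h|}\Big\}P(dy).\tag{1}
$$
Then $Y\sim P$, $\mathcal S_{Y|X}=\operatorname{span}(e_1)$, and $E(X|Y)$ is a nonzero multiple of $h(Y)e_1$.

The first lemma is the SDR form of a familiar duality for characteristic kernels (Fukumizu, Bach and Jordan, 2009).

**Lemma 1.** *A family $\mathfrak F$ of bounded measurable functions is a CMS-ensemble for every $(X,Y)$ with $Y\sim P$ if and only if $\operatorname{span}(\mathfrak F\cup\{1\})$ is dense in $L_1(P)$.*

A kernel is cc-universal if, for each compact $C$, its sections at points of $C$ span a dense subspace of the continuous functions on $C$. Such a kernel need not be characteristic (Sriperumbudur, Fukumizu and Lanckriet, 2011). This has the following consequence.

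**Proposition 1.** *On $\mathbb R$, the kernel $\sin(y-a)/(y-a)$ is bounded and cc-universal, but its sections fail to be a CMS-ensemble for some model of the form (1).*

Thus Theorem 1 of ZXL is not true as stated. It does hold on compact spaces, by Lemma 1. The Gaussian and Laplacian kernels that ZXL obtain from Hilbert embeddings are also unaffected, by the result of Ziegel et al. (2024).

On a general space, no choice of radial kernel will do. Davies (1971) constructed a compact metric space carrying two distinct Borel probability measures that agree on all closed balls.

**Proposition 2.** *On Davies's space there is a regression with $\mathcal S_{Y|X}\neq\{0\}$ such that $\mathcal S_{f(Y)|X}=\{0\}$ for every $f$ of the form $g(d(\cdot,a))$.*

### 2.2 Construction of the CMS-ensemble

For $0<u<1$, let
$$
r_u(y)=\min\{r\ge0:P(a:d(y,a)\le r)\ge u\}.
$$
Define
$$
\kappa_u(y,a)=1\{d(y,a)<r_u(y)\}+\theta_u(y)\,1\{d(y,a)=r_u(y)\},
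$$
where $\theta_u(y)\in[0,1]$ is the smallest number for which $\int\kappa_u(y,a)\,dP(a)=u$.

Apart from ties, $\kappa_u(\cdot,a)$ indicates the responses that count the anchor $a$ among their nearest fraction $u$ of the population. The order of the arguments matters. The function $\kappa_u(a,\cdot)$ is radial, so it falls under Proposition 2.

We also consider the smoothed kernel $k_\gamma=\int_0^1\gamma e^{-\gamma u}\kappa_u\,du$. Without ties, $k_\gamma=e^{-\gamma R}-e^{-\gamma}$, where $R(y,a)=\Pr\{d(y,Y)\le d(y,a)\}$. This is a Laplacian kernel with the distance replaced by its rank.

**Theorem 1.** *Let $\Omega_0$ be any Borel set with $P(\Omega_0)=1$.*

1. *The family $\{\kappa_{2^{-j}}(\cdot,a):j\ge1,\ a\in\Omega_0\}$ is a CMS-ensemble.*
2. *Suppose that $X$ has a density that is positive on an open convex set and zero elsewhere. Then $\{\kappa_u(\cdot,a):a\in\Omega_0\}$ is a CMS-ensemble for every sufficiently small $u$, and $\{k_\gamma(\cdot,a):a\in\Omega_0\}$ is one for all but finitely many $\gamma>0$. The excluded values do not depend on $\Omega_0$.*

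These families are also CS-ensembles, because $\mathcal S_{E[f(Y)|X]}\subseteq\mathcal S_{f(Y)|X}\subseteq\mathcal S_{Y|X}$.

### 2.3 The signal retained by an ensemble

To compare ensembles we must fix their scale. A *normalized ensemble* is a jointly measurable family $\mathfrak F=\{f_t\}$, together with a $\sigma$-finite measure $\nu$ on its index set, such that
$$
\int f_t(y)^2\,d\nu(t)\le1\quad\text{for all }y\in\Omega.
$$
It may depend on $P$ in any way. The ensembles of ZXL are the case $f_a=\kappa(\cdot,a)$, $|\kappa|\le 1$ and $\nu=P$. For a function $m$ with values in a separable Hilbert space, write $\|m\|^2=E|m(Y)|^2$ and
$$
\mathcal E(m)=\int\big|E[f_t(Y)m(Y)]\big|^2d\nu(t).
$$
Minkowski's inequality gives $\mathcal E(m)\le (E|m(Y)|)^2\le\|m\|^2$.

**Definition 1.** The *retention* $\rho(\mathfrak F,P,\varepsilon)$ at resolution $\varepsilon>0$ is the largest $\rho\in[0,1]$ such that $\mathcal E(m)\ge\rho$ for every $(1/\varepsilon)$-Lipschitz $m$ with $Em(Y)=0$ and $\|m\|=1$.

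Section 4 shows that the retention is the factor by which an ensemble can shrink the eigenvalues of a candidate matrix.

The *rank ensemble* $\mathfrak R$ consists of the functions $\kappa_{2^{-j}}(\cdot,a)$, $j\ge1$, with
$$
\nu(\{j\}\times da)=\frac{2^j}{j(j+1)}P(da).
$$
It is normalized because $\int\kappa_u(y,a)^2dP(a)\le u$, and it has no tuning parameter.

Two quantities govern the retention. The first depends on the distribution:
$$
u_P(\varepsilon)=\sup\{u\in(0,1):E\,r_u(Y)^2\le\varepsilon^2\},\qquad \sup\emptyset=0.
$$
The second depends only on the space:
$$
Q(\varepsilon)=\max\Big\{1,\ \sup_F\sum_{y\in F}\frac{d(y,F\setminus\{y\})^2}{\varepsilon^2}\Big\}.
$$
Here $F$ ranges over finite sets of at least two points with mutual distances at least $\varepsilon$.

One part of the theorem uses the following condition. It holds for some $K$ exactly when $\Omega$ has finite Nagata dimension (Lang and Schlichenmaier, 2005).

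**Assumption 1.** For every $s>0$, $\Omega$ is covered by $K$ families of sets of diameter at most $s$, such that distinct sets in the same family are at distance at least $s/K$.

Let $\Psi(u)=u/\{8\log_2^2(4/u)\}$ and $\Psi(0)=0$. This function is increasing on $[0,1]$.

**Theorem 2.** *Let $\Omega$ be a separable metric space and let $\varepsilon>0$.*

1. *For every $P$,*
$$
\rho(\mathfrak R,P,\varepsilon)\ge\Psi\big(u_P(\varepsilon/2)\big).
$$
2. *Under Assumption 1, for every $P$ and every normalized ensemble $\mathfrak F$,*
$$
\rho(\mathfrak F,P,\varepsilon)\le16\,u_P(64K^{3/2}\varepsilon).
$$
3. *Without any assumption on the geometry of $\Omega$,*
$$
\Psi\Big(\frac1{16\,Q(\varepsilon/3)}\Big)\le\inf_P\rho(\mathfrak R,P,\varepsilon)\le\inf_P\sup_{\mathfrak F}\rho(\mathfrak F,P,\varepsilon)\le\frac{16}{Q(8\varepsilon)}.
$$

The competitors in parts 2 and 3 may be designed with knowledge of both $P$ and $\varepsilon$. The functions that defeat them are bounded and real-valued, so by (1) they arise as inverse regression functions with a normal predictor.

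Part 3 shows that positive retention at every resolution, uniformly in $P$, is possible if and only if $\Omega$ is totally bounded. For a given $P$, the bound in part 1 is positive whenever $E\,d(Y,y_0)^2<\infty$, by dominated convergence.

**Remark 1.** The rank ensemble is unchanged if $d$ is replaced by $d^\alpha$, $0<\alpha\le1$, or by $d/(1+d)$. Theorem 2 therefore applies to the same ensemble under each of these metrics. In particular, $\mathfrak R$ adapts to an unknown Hölder exponent.

## 3 Important Metric Spaces and Their Optimal Ensembles

### 3.1 Wasserstein spaces

The space $\mathcal W_2(\mathbb R^k)$ is separable for every $k$. Hence Theorem 1 and parts 1 and 3 of Theorem 2 apply to multivariate distributions under the Wasserstein distance itself. For distributions on a compact set, the space is compact. If $\Delta$ is its diameter and $N(\varepsilon)$ its packing number, then
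$$
N(\varepsilon)\le Q(\varepsilon)\le N(\varepsilon)\Delta^2/\varepsilon^2\qquad(\varepsilon<\Delta).
$$
The worst-case retention is thus governed by the metric entropy.

### 3.2 Symmetric positive definite matrices and the sphere

Doubling spaces, metric trees and homogeneous Hadamard manifolds have finite Nagata dimension (Lang and Schlichenmaier, 2005). Part 2 of Theorem 2 therefore covers positive definite matrices under the Frobenius, log-Euclidean and affine-invariant metrics. It also covers spheres and all other compact Riemannian manifolds.

For example, take a compact connected $q$-dimensional manifold and a density bounded above and away from zero. Then $r_u\asymp u^{1/q}$. No normalized ensemble retains more than $C\varepsilon^q$, and $\mathfrak R$ retains at least $c\varepsilon^q/\log^2(1/\varepsilon)$ for small $\varepsilon$.

### 3.3 The interval

The improvement over fixed kernels, and the need for a logarithm, can both be seen on $\Omega=[0,1]$.

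**Proposition 3.**

1. *Let $P$ be uniform. Then $\rho(\mathfrak R,P,\varepsilon)\ge\Psi(\varepsilon/2)$ for $\varepsilon\le1$. Every normalized ensemble satisfies*
$$
\sum_{l\ge0}2^l\rho(\mathfrak F,P,2^{-l}/10)\le1.
$$
*Hence none retains $c\varepsilon/\log(1/\varepsilon)$ at all small $\varepsilon$.*
2. *Let $P$ be uniform. If $\nu$ is a probability measure and every $f_t$ is $L$-Lipschitz, then $\rho(\mathfrak F,P,\varepsilon)=O(L^2\varepsilon^3)$.*
3. *Let $\varepsilon=1/(2k)$, where $k$ is a positive integer. There is a $P$ for which the Gaussian ensemble $\{e^{-\gamma(\cdot-a)^2}\}$, with $\nu=P$, retains at most $(\gamma\varepsilon)^{1/(2\varepsilon)}$. For every $P$, the rank ensemble retains at least $\Psi(\varepsilon^2/288)$.*

Part 2 covers Gaussian and Laplacian ensembles of fixed bandwidth, composed with any Lipschitz map into a Hilbert space. Mixing bandwidths would help on the interval, but by Proposition 2 it cannot make radial ensembles valid on all spaces.

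## 4 Fréchet Sufficient Dimension Reduction

### 4.1 Ensembled estimators

Let $M_0(f)$ be a classical candidate matrix for the response $f(Y)$, and let $M=\int M_0(f_t)\,d\nu(t)$. For several methods,
$$
v^{\mathsf T}M_0(f)v=\big|E[f(Y)\,v^{\mathsf T}H(Y)]\big|^2
$$
for a centered function $H$. With $Z$ the standardized predictor, the choices are as follows.

- For ordinary least squares (OLS), $H(y)=E(Z|Y=y)$.
- For the squared principal Hessian matrix, $H(y)=E(ZZ^{\mathsf T}-I_p|Y=y)$.
- For the outer product of gradients (Xia et al., 2002), $H(y)=\nabla_xp(y|\cdot)\in L_2(P_X)^p$. Here $p(y|x)$ is the conditional density with respect to $P$, assumed to exist and to allow differentiation under the integral.

Suppose that $H$ is square integrable, and define the full signal matrix $\Lambda$ by $v^{\mathsf T}\Lambda v=\|v^{\mathsf T}H\|^2$. Then $v^{\mathsf T}Mv=\mathcal E(v^{\mathsf T}H)$, and Theorem 2 gives the following.

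**Corollary 1.** *If each $v^{\mathsf T}H$ is Lipschitz with constant at most $\|v^{\mathsf T}H\|/\varepsilon$, then the rank ensemble satisfies*
$$
\Psi\big(u_P(\varepsilon/2)\big)\,\Lambda\preceq M\preceq\Lambda.
$$

At the sample level, $P$ is replaced by the empirical law $P_n$. We give the steps for OLS, with $d_0$ directions.

**Algorithm 1 (rank-ensemble OLS).**

*Step 1.* Sort each row of the distance matrix, and compute $\hat\kappa_u(Y_i,Y_k)$ from $P_n$.

*Step 2.* Compute $\hat C_{jk}=n^{-1}\sum_i(X_i-\bar X)\,\hat\kappa_{2^{-j}}(Y_i,Y_k)$.

*Step 3.* Form $\hat M=\sum_{j\ge1}\frac{2^j}{j(j+1)}\,n^{-1}\sum_k\hat C_{jk}\hat C_{jk}^{\mathsf T}$.

*Step 4.* Let $\hat\Pi$ project onto the span of $d_0$ leading eigenvectors of $\hat M$. Return the range of $\hat\Sigma^{-1}\hat\Pi$, where $\hat\Sigma$ is the sample covariance of $X$.

For $u\le1/n$, the matrix $\hat\kappa_u(Y_i,Y_k)$ is proportional to $u$. The tail of the series in Step 3 is therefore a multiple of a single matrix.

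### 4.2 Fisher consistency

Theorem 2 of ZXL assumes that $P$ has full support and that the candidate matrix is continuous in the anchor. Neither assumption is needed for the rank ensemble.

**Theorem 3.** *Suppose that, for each $f\in\mathfrak R$, the matrix $M_0(f)$ is positive semidefinite and*
$$
\mathcal S_{E[f(Y)|X]}\subseteq\operatorname{span}M_0(f)\subseteq\mathcal S_{Y|X}.
$$
*If $t\mapsto M_0(f_t)$ is $\nu$-integrable, then $\operatorname{span}M=\mathcal S_{Y|X}$.*

## 5 Convergence Rates of the Ensemble Estimates

Theorem 2 allows atoms and ties, so it applies to $P_n$ itself. We can therefore analyze Algorithm 1 as it is computed, without a leave-one-out modification.

Let the sample be i.i.d., with $\Sigma=\operatorname{var}(X)$ finite. In this section $\Lambda=\operatorname{var}\{E(X|Y)\}$. Let $d_0\ge1$ be its rank, $\lambda$ its smallest positive eigenvalue, and $\Pi$ the projection onto its range.

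**Theorem 4.**

1. *On every separable metric space, $\|\hat\Pi-\Pi\|_{\rm op}=O_P(n^{-1/2})$.*
2. *Suppose that $y\mapsto E(X|Y=y)$ is $L$-Lipschitz. Let $\varepsilon=\sqrt{\lambda/2}\,/L$, and suppose that $Q=Q(\varepsilon/3)<\infty$. Then, for every $n$,*
$$
E\|\hat\Pi-\Pi\|_{\rm op}^2\le\frac{33\operatorname{tr}\Sigma}{n\lambda\,\Psi(1/(16Q))}.
$$

Under the usual linearity and coverage conditions of inverse regression, $\mathcal S_{Y|X}$ is the range of $\Sigma^{-1}\Pi$. If $X$ also has finite fourth moments, Algorithm 1 thus estimates $\mathcal S_{Y|X}$ at the rate $n^{-1/2}$.

## 6 Discussion

Ranking the anchors from the viewpoint of the response gives one ensemble that is valid on all separable metric spaces and retains nearly as much signal as a bounded ensemble can. Replacing the weights $1/\{j(j+1)\}$ by a multiple of $j^{-1-\delta}$ reduces the power of the logarithm from $2$ to $1+\delta$, with the same proof. Proposition 3 rules out the power $1$.

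The results have limits. Optimality for each individual distribution is proved only under Assumption 1. The upper and lower bounds are evaluated at resolutions that differ by a constant factor, which matters when packing numbers grow faster than polynomially. Theorem 4 is an upper bound for one estimator, and we do not claim that it is minimax. We have not studied numerical performance.

## References

Chazal, F., Cohen-Steiner, D. and Mérigot, Q. (2011). Geometric inference for probability measures. *Found. Comput. Math.* 11, 733–751.

Cook, R. D. and Li, B. (2002). Dimension reduction for conditional mean in regression. *Ann. Statist.* 30, 455–474.

Cover, T. and Hart, P. (1967). Nearest neighbor pattern classification. *IEEE Trans. Inform. Theory* 13, 21–27.

Davies, R. O. (1971). Measures not approximable or not specifiable by means of balls. *Mathematika* 18, 157–160.

Fukumizu, K., Bach, F. and Jordan, M. (2009). Kernel dimension reduction in regression. *Ann. Statist.* 37, 1871–1905.

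Györfi, L. and Weiss, R. (2021). Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces. *J. Mach. Learn. Res.* 22.

Härdle, W. and Stoker, T. (1989). Investigating smooth multiple regression by the method of average derivatives. *J. Amer. Statist. Assoc.* 84, 986–995.

Ingster, Yu. and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Korn, F. and Muthukrishnan, S. (2000). Influence sets based on reverse nearest neighbor queries. *Proc. ACM SIGMOD*, 201–212.

Lang, U. and Schlichenmaier, T. (2005). Nagata dimension, quasisymmetric embeddings, and Lipschitz extensions. *Int. Math. Res. Not.* 2005, 3625–3655.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* 86, 316–327.

Petersen, A. and Müller, H.-G. (2019). Fréchet regression for random objects with Euclidean predictors. *Ann. Statist.* 47, 691–719.

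Qin, X., Ting, K. M., Zhu, Y. and Lee, V. (2019). Nearest-neighbour-induced isolation similarity and its impact on density-based clustering. arXiv:1907.00378.

Sriperumbudur, B., Fukumizu, K. and Lanckriet, G. (2011). Universality, characteristic kernels and RKHS embedding of measures. *J. Mach. Learn. Res.* 12, 2389–2410.

Tan, W., Li, B. and Xue, L. (2026). Distance profile embedding for independence and conditional independence testing of random objects. arXiv:2607.28981.

van Delft, A. (2026). Characterizing metric-space-valued processes: separating classes and weak invariance principles for measure-theoretic inference. arXiv:2606.13084.

Wang, X., Zhu, J., Pan, W., Zhu, J. and Zhang, H. (2024). Nonparametric statistical inference via metric distribution function in metric spaces. *J. Amer. Statist. Assoc.*; arXiv:2107.07317.

Xia, Y., Tong, H., Li, W. K. and Zhu, L.-X. (2002). An adaptive estimation of dimension reduction space. *J. R. Stat. Soc. B* 64, 363–410.

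Yin, X. and Li, B. (2011). Sufficient dimension reduction based on an ensemble of minimum average variance estimators. *Ann. Statist.* 39, 3392–3416.

Ying, C. and Yu, Z. (2022). Fréchet sufficient dimension reduction for random objects. *Biometrika* 109, 975–992.

Zhang, Q., Xue, L. and Li, B. (2021). Dimension reduction for Fréchet regression. arXiv:2110.00467.

Ziegel, J., Ginsbourger, D. and Dümbgen, L. (2024). Characteristic kernels on Hilbert spaces, Banach spaces, and on sets of measures. *Bernoulli* 30, 1441–1457.

## Supplementary Material

### S.1 Proofs for Section 2.1

**Proof of Lemma 1.** The function $E[f(Y)|X]$ depends only on $\Pi_{\mathcal S}X$ if and only if
$$
E\big[f(Y)\{\zeta(X)-E(\zeta(X)|\Pi_{\mathcal S}X)\}\big]=0\quad\text{for all bounded measurable }\zeta.\tag{2}
$$
The functions $f$ that satisfy (2) form a closed subspace of $L_1(P)$ containing the constants.

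Let $\mathcal S$ be the span of the central mean subspaces of the members of $\mathfrak F$. Always $\mathcal S\subseteq\mathcal S_{Y|X}$. Under the density condition, (2) holds for all indicators. Hence $Y\perp\!\!\!\perp X\mid\Pi_{\mathcal S}X$, and $\mathcal S=\mathcal S_{Y|X}$.

If the condition fails, the Hahn–Banach theorem gives a nonzero $h\in L_\infty(P)$ orthogonal to $\mathfrak F\cup\{1\}$. In model (1), $E[f(Y)|X]$ is then constant for every $f\in\mathfrak F$. ∎

**Proof of Proposition 1.** The kernel equals $\frac12\int_{-1}^1e^{it(y-a)}dt$, so it is bounded, continuous and positive definite. Suppose that a finite signed measure $\mu$ on a compact set $C$ annihilates the sections at points of $C$. Integrating once more against $\mu$ gives $\int_{-1}^1|\hat\mu(t)|^2dt=0$. Since $\hat\mu$ is entire, $\mu=0$. By the Hahn–Banach theorem, the kernel is cc-universal.

Let $P$ have density $(1-\cos y)/(\pi y^2)$, whose characteristic function is $(1-|t|)_+$. Let $h(y)=\cos3y$. Then $\int e^{ity}h\,dP=0$ for $|t|\le1$. So $h$ is centered and orthogonal to every section. In model (1), all their central mean subspaces equal $\{0\}$. ∎

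**Proof of Proposition 2.** Let $\mu_1,\mu_2$ be Davies's measures and let $X\sim N(0,I_p)$. Give $Y$ the conditional law $\mu_1$ when $X_1>0$, and $\mu_2$ otherwise. Then $Y$ depends on $X$, but each $d(Y,a)$ is independent of $X$. ∎

### S.2 Basic properties of the rank kernel

By its definition and the triangle inequality, $r_u$ is nondecreasing in $u$ and satisfies
$$
|r_u(y)-r_u(y')|\le d(y,y'),\qquad P\{B(y,r_u(y))\}\le u.\tag{3}
$$
Thus $r_u(y)$ is jointly measurable in $(u,y)$. By Fubini's theorem, $\kappa_u(y,a)$ is jointly measurable as well. If $y$ is in the support of $P$, then $r_u(y)\to0$ as $u\to0$. By separability, the support has probability one.

Define
$$
A_u\varphi(y)=\frac1u\int\kappa_u(y,a)\varphi(a)\,dP(a),\qquad T_um(a)=\int\kappa_u(y,a)m(y)\,dP(y).
$$
The value $A_u\varphi(y)$ is an average of $\varphi$ over points within distance $r_u(y)$ of $y$. This fact and Fubini's theorem give
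$$
|A_u\varphi-\varphi|\le\operatorname{Lip}(\varphi)\,r_u,\qquad\langle T_um,\varphi\rangle=u\langle m,A_u\varphi\rangle,\tag{4}
$$
with inner products in $L_2(P)$. For the rank ensemble,
$$
\mathcal E(m)=\sum_{j\ge1}\frac{2^j}{j(j+1)}\|T_{2^{-j}}m\|^2.\tag{5}
$$

### S.3 Proof of Theorem 1

*Part 1.* Let $\mathcal S$ be the span of the central mean subspaces of the family, and let $\varphi$ be bounded and Lipschitz. For $u=2^{-j}$, integrate (2), with $f=\kappa_u(\cdot,a)$, against $\varphi(a)\,dP(a)$ over $\Omega_0$. This shows that $A_u\varphi$ satisfies (2).

By (4), $A_u\varphi\to\varphi$ boundedly and almost surely as $j\to\infty$. So $\varphi$ satisfies (2). Bounded Lipschitz functions are dense in $L_1(P)$, and we conclude as in Lemma 1.

*Part 2.* We use integration by parts in the manner of Härdle and Stoker (1989). Let $p_X$ be the density of $X$ and $G$ the set where it is positive. For bounded $f$ and $\psi\in C_c^\infty(G)$, put $\mu_f(x)=E[f(Y)|X=x]$ and
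$$
b(f,\psi)=\int\mu_f\nabla\psi\,dx=E\big[f(Y)\nabla\psi(X)/p_X(X)\big].
$$
Note that $\nabla\psi(X)/p_X(X)$ is integrable. We claim that
$$
\mathcal S_{E[f(Y)|X]}=\operatorname{span}\{b(f,\psi):\psi\in C_c^\infty(G)\}.\tag{6}
$$
If $\mu_f$ is a function of $\Pi_{\mathcal S}x$, integration along lines orthogonal to $\mathcal S$ gives $b(f,\psi)\in\mathcal S$.

Conversely, suppose that all $b(f,\psi)$ lie in $\mathcal S$. The mollification of $\mu_f$ at radius $\delta$ then has its gradient in $\mathcal S$ on the convex set $\{x:\operatorname{dist}(x,G^c)>\delta\}$. It is therefore a function of $\Pi_{\mathcal S}x$ there. The mollifications converge almost everywhere as $\delta\to0$, so the same holds for $\mu_f$. This proves (6).

Assume that $k=\dim\mathcal S_{Y|X}\ge1$, the other case being trivial. By Lemma 1 and (6), there are bounded Lipschitz $\varphi_l$ and test functions $\psi_l$, $l\le k$, such that the vectors $b(\varphi_l,\psi_l)$ form a basis matrix $D_0$ of $\mathcal S_{Y|X}$. Let $D_u$ have columns
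$$
b(A_u\varphi_l,\psi_l)=\frac1u\int_{\Omega_0}\varphi_l(a)\,b(\kappa_u(\cdot,a),\psi_l)\,dP(a).
$$
By (6), these columns lie in the span of the central mean subspaces of $\kappa_u(\cdot,a)$, $a\in\Omega_0$. The matrix $D_u$ is bounded in $u$, and $D_u\to D_0$ by dominated convergence. It therefore has rank $k$ for small $u$, which proves the first assertion.

In the same way, the columns of
$$
D(\gamma)=\int_0^1\gamma^2ue^{-\gamma u}D_u\,du
$$
lie in the span of the central mean subspaces of $k_\gamma(\cdot,a)$, $a\in\Omega_0$. The function $\det\{D(\gamma)^{\mathsf T}D(\gamma)\}$ is entire. It is nonzero for all large real $\gamma$, since $D(\gamma)\to D_0$. It therefore has finitely many positive zeros. Neither $D_u$ nor $D(\gamma)$ depends on $\Omega_0$. ∎

### S.4 Proof of Theorem 2

Both impossibility bounds rest on the next lemma.

**Lemma 2.** *Let $b_1,\dots,b_N$ be bounded, nonnegative and 1-Lipschitz. Suppose that the sets $\{b_i>0\}$ are disjoint, that each has probability at most $u$, and that $s^2=\sum_i\|b_i\|^2\ge8\varepsilon^2$. Then $\rho(\mathfrak F,P,\varepsilon)\le16u$ for every normalized ensemble.*

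*Proof.* We may assume $u\le1/4$. Let $g=\sum_i\sigma_ib_i$, with signs $\sigma_i=\pm1$. By disjointness, $g$ is 2-Lipschitz and $\|g\|=s$. The Cauchy–Schwarz inequality gives $(Eb_i)^2\le u\|b_i\|^2$. Also,
$$
\mathcal E(b_i-Eb_i)\le(E|b_i-Eb_i|)^2\le4u\|b_i\|^2.
$$
Averaging over independent uniform signs removes the cross terms. Hence, for some choice of signs,
$$
4(Eg)^2+\mathcal E(g-Eg)\le8us^2.
$$
For this choice, $\|g-Eg\|^2\ge s^2-2us^2\ge s^2/2$. The function $m=(g-Eg)/\|g-Eg\|$ then has Lipschitz constant at most $2\sqrt2/s\le1/\varepsilon$, and $\mathcal E(m)\le16u$. ∎

*Part 1.* Let $u_*=u_P(\varepsilon/2)$, which we may assume is positive. Put $j=\lfloor\log_2(1/u_*)\rfloor+1$ and $u=2^{-j}$. Then $u_*/2\le u<u_*$, so $\|r_u\|\le\varepsilon/2$. For $m$ as in Definition 1, (4) gives
$$
\|T_um\|\ge\langle T_um,m\rangle=u\langle m,A_um\rangle\ge u(1-\|r_u\|/\varepsilon)\ge u/2.
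$$
By (5), $\mathcal E(m)\ge u/\{4j(j+1)\}\ge\Psi(u_*)$.

*Part 2.* The bound is trivial if $u_P(64K^{3/2}\varepsilon)=1$. Otherwise, fix $u$ with $u_P(64K^{3/2}\varepsilon)<u<1$, and write $r=r_u$. Then $\|r\|^2>4096K^3\varepsilon^2$, where $\|r\|=\infty$ is allowed.

For $k\in\mathbb Z$, let $G_k=\{2^k\le r<2^{k+1}\}$, and apply Assumption 1 with $s=2^{k-2}$. Taking closures preserves diameters and separation, so the covering sets may be assumed Borel. Each family is countable, by separability.

Intersect the covering sets with $G_k$, and keep a family that carries at least $1/K$ of $\int_{G_k}r^2dP$. Then keep either the even or the odd values of $k$, whichever contribute more. The retained nonempty sets $C$ satisfy
$$
\sum_C\int_Cr^2dP\ge\frac{\|r\|^2}{2K}.
$$
For a retained $C\subseteq G_k$, define
$$
b_C=(h_k-d(\cdot,C))_+,\qquad h_k=\frac{2^k}{8K}.
$$
We verify the three conditions of Lemma 2.

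- *Disjointness.* Retained sets at the same level are at least $2^{k-2}/K=2h_k$ apart. If $k'\ge k+2$, then (3) gives $d(G_k,G_{k'})\ge2^{k'-1}>h_k+h_{k'}$.
- *Mass.* For $y\in C$, we have $\{b_C>0\}\subseteq B(y,2^{k-2}+h_k)\subseteq B(y,r(y))$. By (3), this set has probability at most $u$.
- *Size.* On $C$ we have $b_C=h_k\ge r/(16K)$. Therefore $\sum_C\|b_C\|^2\ge\|r\|^2/(512K^3)>8\varepsilon^2$.

Lemma 2, applied to a large enough finite subfamily, gives $\rho(\mathfrak F,P,\varepsilon)\le16u$. Now let $u$ decrease to $u_P(64K^{3/2}\varepsilon)$.

*Part 3, first inequality.* Suppose that $Q(\eta)<\infty$. Taking two-point sets in the definition of $Q$ shows that
$$
\operatorname{diam}(\Omega)^2\le\eta^2Q(\eta).\tag{7}
$$
We claim that, for every $P$ and $u$,
$$
\|r_u\|^2\le\eta^2\{1+16uQ(\eta)\}.\tag{8}
$$
Write $r=r_u$. Choose points $y_1,y_2,\dots$ in $\{r>\eta\}$, each outside the balls $B(y_i,r(y_i))$ around its predecessors. For $i<k$, we have $d(y_i,y_k)\ge r(y_i)>\eta$. The process therefore stops after at most $Q(\eta)$ steps, and the balls then cover $\{r>\eta\}$.

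By (3), we also have $r(y_k)\le r(y_i)+d(y_i,y_k)\le2d(y_i,y_k)$ for $i<k$. So each $r(y_i)$ is at most twice the distance from $y_i$ to the nearest other chosen point. It follows that $\sum_ir(y_i)^2\le4\eta^2Q(\eta)$. If only one point was chosen, this bound follows from (7).

Each ball has probability at most $u$, and $r\le2r(y_i)$ on it. Hence $\|r\|^2\le\eta^2+4u\sum_ir(y_i)^2$, which proves (8).

Take $\eta=\varepsilon/3$ and $u=1/\{16Q(\eta)\}$. Then (8) gives $\|r_u\|\le\varepsilon/2$, and part 1 yields the first inequality. If $Q(\varepsilon/3)=\infty$, there is nothing to prove.

*Part 3, remaining inequalities.* The middle inequality holds because $\mathfrak R$ is normalized. The last is trivial if $Q(8\varepsilon)=1$.

Otherwise, let $F=\{y_0,\dots,y_N\}$, $N\ge1$, have mutual distances at least $8\varepsilon$. Put $s_i=d(y_i,F\setminus\{y_i\})$, labeled so that $s_0$ is the smallest, and let $q=\sum_{i\ge0}s_i^2/(8\varepsilon)^2$. Since $q\ge N+1$, we can let $P$ give mass $1/q$ to each of $y_1,\dots,y_N$ and the rest to $y_0$.

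For $i\ge1$, let $b_i=(s_i/2-d(\cdot,y_i))_+$. The sets $\{b_i>0\}$ are disjoint and have probability $1/q$. Moreover,
$$
\sum_{i\ge1}\|b_i\|^2=\frac1{4q}\sum_{i\ge1}s_i^2\ge\frac1{8q}\sum_{i\ge0}s_i^2=8\varepsilon^2.
$$
By Lemma 2, $\sup_{\mathfrak F}\rho(\mathfrak F,P,\varepsilon)\le16/q$. Taking the infimum over $F$ completes the proof. ∎

### S.5 Proof of Proposition 3

*Part 1.* For the uniform law, $r_u\le u$. So $u_P(\varepsilon/2)\ge\varepsilon/2$, and Theorem 2 gives the first claim.

The functions $c_k(y)=\sqrt2\cos(\pi ky)$, $k\ge1$, are centered and orthonormal. By Bessel's inequality,
$$
\sum_k\mathcal E(c_k)\le\int\|f_t\|^2d\nu(t)\le1.
$$
Each of the $2^l$ functions with $2^l\le k<2^{l+1}$ has Lipschitz constant below $10\cdot2^l$. Summing over these blocks proves the second claim. The last claim follows because $\sum_l1/l$ diverges.

*Part 2.* Integration by parts gives $\pi k\langle f,c_k\rangle=-\langle f',\sqrt2\sin(\pi k\,\cdot)\rangle$. Hence $\sum_k\pi^2k^2\mathcal E(c_k)\le L^2$, and so $\pi^28^l\rho(\mathfrak F,P,2^{-l}/10)\le L^2$. Since $\rho$ is nondecreasing in $\varepsilon$, the claim follows.

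*Part 3.* Let $kY$ be binomial with parameters $k$ and $1/2$. Let $m$ interpolate the values $m(i/k)=(-1)^i$ linearly. Then $m$ is centered, has norm one, and is $2k$-Lipschitz.

Up to sign, $E[f(Y)m(Y)]$ is $2^{-k}$ times a $k$th difference of $f$ with step $1/k$. Its modulus is therefore at most $(2k)^{-k}\sup|f^{(k)}|$.

For $f(y)=e^{-\gamma(y-a)^2}=E\exp\{i\sqrt{2\gamma}\,\xi(y-a)\}$, with $\xi$ standard normal,
$$
\sup|f^{(k)}|\le(2\gamma)^{k/2}(E\xi^{2k})^{1/2}\le(2\gamma k)^{k/2}.
$$
Thus $\mathcal E(m)\le\{\gamma/(2k)\}^k$.

Finally, the nearest-neighbor distances in a finite subset of $[0,1]$ are at most 1 and sum to at most 2. So $Q(\varepsilon/3)\le18/\varepsilon^2$, and part 3 of Theorem 2 gives the bound for $\mathfrak R$. ∎

### S.6 Proof of Theorem 3

Clearly $\operatorname{span}M\subseteq\mathcal S_{Y|X}$. If $v^{\mathsf T}Mv=0$, then $M_0(f_t)v=0$ for $\nu$-almost all $t$. There is then a set $\Omega_0$ of probability one such that $v$ is orthogonal to the central mean subspace of $\kappa_{2^{-j}}(Y,a)$ for all $j\ge1$ and $a\in\Omega_0$. By Theorem 1, $v\perp\mathcal S_{Y|X}$. ∎

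### S.7 Proof of Theorem 4

Write $W(y)=E(X|Y=y)-EX$ and $\xi_i=X_i-E(X_i|Y_i)$. Let $\bar W$ and $\Lambda_n$ be the mean and covariance of $W$ under $P_n$. Let $\{\hat f_t\}$, $\hat\nu$ and $\hat{\mathcal E}$ refer to the rank ensemble of $P_n$.

The function $t\mapsto\operatorname{cov}_n(X,\hat f_t(Y))$ defines a Hilbert–Schmidt operator $\hat C:L_2(\hat\nu)\to\mathbb R^p$ with $\hat M=\hat C\hat C^*$. Write $\hat C=C_0+V$, where $C_0$ and $V$ are obtained by replacing $X_i$ with $W(Y_i)$ and $\xi_i$, respectively.

Given the responses, the $\xi_i$ are independent and centered. Since $\hat f_t\ge0$ and the ensemble is normalized, $\int\{\hat f_t(Y_i)-P_n\hat f_t\}^2d\hat\nu\le2$. Hence
$$
E\|V\|_{\rm HS}^2\le2\operatorname{tr}\Sigma/n.\tag{9}
$$

Almost surely $\Pi C_0=C_0$. Among projections $\Pi'$ of rank $d_0$, the norm $\|(I-\Pi')\hat C\|_{\rm HS}$ is minimized by $\hat\Pi$. Therefore
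$$
\|(I-\hat\Pi)C_0\|_{\rm HS}\le\|(I-\Pi)\hat C\|_{\rm HS}+\|V\|_{\rm HS}\le2\|V\|_{\rm HS}.
$$
For a unit vector $v$ in the range of $\Pi$, put $w_v=v^{\mathsf T}(W-\bar W)$. Let $\lambda_0=\min_v\hat{\mathcal E}(w_v)$, so that $C_0C_0^*\succeq\lambda_0\Pi$. Since $\operatorname{tr}\{(I-\hat\Pi)\Pi\}=\|\hat\Pi-\Pi\|_{\rm F}^2/2$, we obtain
$$
\lambda_0\|\hat\Pi-\Pi\|_{\rm F}^2\le8\|V\|_{\rm HS}^2.\tag{10}
$$

It remains to bound $\lambda_0$ from below. Let $\mathcal A$ be the event $\|\Lambda_n-\Lambda\|_{\rm op}\le\lambda/2$. On $\mathcal A$ we have $\|w_v\|_n^2\ge\lambda/2$ for all $v$, where $\|\cdot\|_n$ is the norm of $L_2(P_n)$.

*Part 1.* Choose a bounded Lipschitz $\varphi:\Omega\to\mathbb R^p$ with $\|W-\varphi\|<\sqrt\lambda/8$. Take $\eta,\tau>0$ small. By separability, finitely many disjoint Borel sets of diameter at most $\eta$, say $N$ of them, have total probability greater than $1-\tau$. Then take $u=2^{-j}$ small. These choices can be made so that
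$$
\operatorname{Lip}(\varphi)^2\eta^2+4\sup|\varphi|^2(\tau+Nu)\le\lambda/64.
$$
By the law of large numbers, the following hold with probability tending to one: $\mathcal A$ occurs, $\|W-\bar W-\varphi\|_n\le\sqrt\lambda/8$, and the $N$ sets have total $P_n$-mass at least $1-\tau$.

On any of the sets whose $P_n$-mass is at least $u$, we have $\hat r_u\le\eta$. Hence $P_n(\hat r_u>\eta)\le\tau+Nu$, and so $\|\varphi-\hat A_u\varphi\|_n\le\sqrt\lambda/8$. It follows that, for all $v$,
$$
\|w_v-\hat A_u(v^{\mathsf T}\varphi)\|_n\le\|w_v\|_n/2,\qquad\|v^{\mathsf T}\varphi\|_n\le2\|w_v\|_n.
$$
The identity in (4) now gives $\|\hat T_uw_v\|_n\ge u\|w_v\|_n/4$. By (5), $\lambda_0\ge u\lambda/\{32j(j+1)\}$. This bound does not depend on $n$, so (9) and (10) prove part 1.

*Part 2.* Put $\rho_0=\Psi(1/(16Q))$. On $\mathcal A$, the function $w_v/\|w_v\|_n$ is $P_n$-centered and $(1/\varepsilon)$-Lipschitz. Part 3 of Theorem 2, applied to $P_n$, gives $\lambda_0\ge\lambda\rho_0/2$. By (9) and (10),
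$$
E\big[\|\hat\Pi-\Pi\|_{\rm op}^21_{\mathcal A}\big]\le\frac{32\operatorname{tr}\Sigma}{n\lambda\rho_0}.
$$
By (7), $|W|^2\le L^2\operatorname{diam}(\Omega)^2\le\lambda Q/18$. Also $E|W|^2\le\operatorname{tr}\Sigma$. Since $\Lambda_n=P_n(WW^{\mathsf T})-\bar W\bar W^{\mathsf T}$, Chebyshev's and Markov's inequalities, each at level $\lambda/4$, give
$$
\Pr(\mathcal A^c)\le\frac{16E|W|^4}{n\lambda^2}+\frac{4E|W|^2}{n\lambda}\le\frac{5Q\operatorname{tr}\Sigma}{n\lambda}\le\frac{\operatorname{tr}\Sigma}{n\lambda\rho_0}.
$$
Because $\|\hat\Pi-\Pi\|_{\rm op}\le1$, adding the two bounds proves part 2. ∎
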